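# Block preconditioners for drained poroelasticity on arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how block preconditioners for the Biot model depend on the domain. The usual bounds involve either the Stokes inf-sup constant, which degenerates on thin or irregular domains, or the Darcy inf-sup constant, at the price of a factor $1/\Delta t$. For constant coefficients and a fully drained boundary, we show that displacement and flux together give a bound in which the domain enters only through its Cheeger constant $1/R$. Let $\ell\propto\sqrt{\Delta t}$ be the diffusion length of one time step. For zero storage and shape-regular meshes of size $O(\ell)$, the standard block diagonal preconditioners for conforming two-field and lowest-order three-field discretizations have condition number $O(1+R/\ell)$, uniformly over all Lipschitz polyhedra. The augmented Lagrangian preconditioner is uniform when its parameter is the geometric mean of the elastic and Darcy weights. For the continuous problem and small $\ell/R$, our estimate is sharp up to a constant on every clamped convex domain. The proof rests on a form of Cheeger's inequality, valid on every bounded open set, in which one factor $\|p\|$ is replaced by $\|\nabla p\|_{H^{-1}}$.

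## 1 Introduction

An implicit time step for the Biot model leads to a saddle point system whose coefficients range over many orders of magnitude. Block preconditioners that are robust in these coefficients have been developed for the two-field formulation [1], the three-field formulation [7, 10] and the total pressure formulation [12], following the framework of [13]. These analyses keep the domain fixed and allow the constants to depend on it.

Chen, Hong, Xu and Yang [7] observed that the augmented Lagrangian preconditioner for the three-field system needs only one of two inf-sup conditions. Testing the pressure with displacements allows the parameter $\beta=\max\{\mu,\lambda\}$. Testing it with fluxes allows $\beta=\kappa$, the flow resistance, which is proportional to $1/\Delta t$. Let $\beta_0=\lambda+2\mu$, and let $1/\beta_*$ be the smallest eigenvalue of the pressure Schur complement without storage. With the dependence on the domain made visible, the two tests give

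$$
\beta_*\lesssim\min\{\beta_0/\gamma^{2},\ \kappa/\Lambda\}. \tag{1}
$$

Here $\gamma$ is the Stokes inf-sup constant and, for a drained boundary, $\Lambda$ is the first Dirichlet eigenvalue of the Laplacian. Both numbers in (1) are large when a thin or irregular domain is combined with a small time step. It is natural to ask whether the two fields can do better together than either does alone.

The degeneration of $\gamma$ is well known for the Stokes problem [8, 9]. Recent remedies adapt the pressure norm to the geometry; see [15] for slender domains, [19] for periodic pillars, and [18] for a geometry-robust Nečas-type inequality. Here we leave the preconditioners unchanged and use the boundary condition for the pressure.

We show that, for constant coefficients and a fully drained boundary,

$$
\beta_*\le C\,R\sqrt{\kappa\beta_0},\qquad R:=\sup_{E\Subset\Omega}\frac{|E|}{\operatorname{Per}(E)}, \tag{2}
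$$

where $C$ depends only on the dimension. The length $R$ is the reciprocal of the Cheeger constant, and $1/\Lambda\le4R^2$ by Cheeger's inequality [6]. Thus (2) is the geometric mean of $\beta_0$ and $\kappa R^2$, and $\gamma$ has disappeared. With $\ell=\sqrt{\beta_0/\kappa}$, it improves (1) whenever $\gamma^2R\ll\ell\ll1/(R\Lambda)$. On a long clamped layer of unit thickness, it lowers the bound for $\beta_*/\beta_0$ from $\ell^{-2}$ to the correct order $\ell^{-1}$.

The estimate follows from the inequality

$$
\|p\|^2\le C\,R\,\|\nabla p\|_{H^{-1}(\Omega)}\|\nabla p\|,\qquad p\in H_0^1(\Omega), \tag{3}
$$

which we prove on every bounded open set. Cheeger's argument gives (3) with $\|p\|$ in place of the negative norm, and the negative norm can be arbitrarily smaller. To our knowledge, neither (2) nor (3) has appeared before.

The paper is organized as follows. Section 2 fixes the model, and Section 3 proves (3). Section 4 proves (2) and relates $\beta_*$ to condition numbers. Sections 5 and 6 treat the two-field and three-field discretizations. Section 7 gives examples on sharpness and on the need for drainage.

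## 2 The Biot model

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz domain. We use the scaling of [7]. The coefficients are constants:

$$
\mu>0,\qquad \lambda\ge0,\qquad \kappa=\frac{\alpha^2}{k\Delta t}>0,\qquad \xi=\frac{S}{\alpha^2}\ge0 .
$$

Here $\mu,\lambda$ are the Lamé parameters, $\alpha$ is the Biot–Willis constant, $k$ is the mobility and $S$ is the storage coefficient. We put

$$
\beta_0=\lambda+2\mu,\qquad \ell=\sqrt{\beta_0/\kappa}.
$$

The modulus $\beta_0$ is within a factor 3 of $\max\{\mu,\lambda\}$. The length $\ell$ is the distance over which pressure diffuses in one time step when $S=0$.

The displacement is clamped on a part of $\partial\Omega$ of positive measure and traction-free on the rest, which may be empty. Let $\mathbb U\subset H^1(\Omega)^n$ be the corresponding space. **Unless stated otherwise, the whole boundary is drained:** $p=0$ on $\partial\Omega$. Define

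$$
a(u,\phi)=2\mu(\epsilon(u),\epsilon(\phi))+\lambda(\nabla\cdot u,\nabla\cdot\phi).
$$

After a backward Euler step, the two-field system for $(u,p)\in\mathbb U\times H_0^1(\Omega)$ is

$$
\begin{aligned}
a(u,\phi)+(\nabla\cdot\phi,p)&=\mathcal F(\phi),\\
(\nabla\cdot u,q)-\kappa^{-1}(\nabla p,\nabla q)-\xi(p,q)&=\mathcal G(q).
\end{aligned}
$$

The three-field system for $(u,v,p)\in\mathbb U\times H(\operatorname{div})\times L^2$ is

$$
\begin{aligned}
a(u,\phi)+\kappa(v,\psi)+(\nabla\cdot(\phi+\psi),p)&=\mathcal F(\phi,\psi),\\
(\nabla\cdot(u+v),q)-\xi(p,q)&=\mathcal G(q).
\end{aligned}
$$

We write $\|\cdot\|$ for the $L^2$ norm. For $w\in H_0^1(\Omega)^n$ we have $a(w,w)=\mu\|\nabla w\|^2+(\lambda+\mu)\|\nabla\cdot w\|^2$ and $\|\nabla\cdot w\|\le\|\nabla w\|$. Together with a pointwise estimate for $u\in\mathbb U$, this gives

$$
\beta_0\|\nabla\cdot w\|^2\le a(w,w)\le\beta_0\|\nabla w\|^2,\qquad
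\beta_0\|\nabla\cdot u\|^2\le n\,a(u,u). \tag{4}
$$

The negative norm of the gradient is

$$
N(q):=\|\nabla q\|_{H^{-1}(\Omega)}=\sup_{w\in H_0^1(\Omega)^n}\frac{(\nabla\cdot w,q)}{\|\nabla w\|}\le\|q\|.
$$

Constants hidden in $\lesssim$ and $\approx$ depend only on $n$ and, in discrete statements, on the shape regularity of the mesh. They never depend on $\Omega$ or on its Lipschitz character.

## 3 A Cheeger inequality with the negative norm

In this section $n\ge2$ is arbitrary. We first approximate a function whose gradient lies in $L^1+\nabla\cdot L^2$ by a function of bounded variation. Estimates of this kind are related to Allard's strong constancy lemma [3] and to the work of Bourgain and Brezis [5]. The use of cancellation across scales is in the spirit of [4]. We need the lemma only as a tool and claim no priority for it, but we give a complete proof.

**Lemma 1.** *Let $f$, $g=(g_i)$ and $F=(F_i)$ be smooth and compactly supported in $\mathbb R^n$, with*

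$$
\partial_if=g_i+\nabla\cdot F_i,\qquad i=1,\dots,n.
$$

*For every $\delta>0$ there is $b\in BV(\mathbb R^n)$ such that*

$$
\|f-b\|_\infty\le\tfrac14,\qquad
|Db|(\mathbb R^n)\lesssim\int\big(|g|+\delta^{-1}|F|^2+\delta|\nabla f|^2\big).
$$

*Proof.* By dilation we may take $\delta=1$. It suffices to obtain $\|f-b\|_\infty\le C_0(n)$, since we can then apply the result to $4C_0f$ and divide. Put

$$
m=|g|+|F|^2+|\nabla f|^2,\qquad e=\int m .
$$

*Step 1: the grids.* For $j\ge0$ let $r_j=2^{j^2}$ and $\tau_j=2^{-j/(4n)}$. Then $r_{j+1}/r_j=2^{2j+1}$ and $r_{j-1}\le\tau_jr_j$. We repeatedly use that $\sum_j2^{Cj}r_j^{-c}$ converges for all $C,c>0$. Fix $J$ with $r_J^{1/2}>e$.

Given a shift $x_0$, the cubes of level $j$ are $x_0+r_j(\nu+[0,1)^n)$, $\nu\in\mathbb Z^n$. The levels are nested. Let $\Pi_j$ denote averaging over the cubes of level $j$. Let $\Sigma_j$ be the union of their boundaries, and let $\Sigma_j^+$ be the set of points within distance $\tau_jr_j$ of $\Sigma_j$.

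For $j\le J$, average over $x_0\in[0,r_J)^n$. The mean of $\int_{\Sigma_j^+}m$ is at most $2n\tau_je$, and the mean of $\int_{\Sigma_j}m\,dS$ is $ne/r_j$. We can therefore fix $x_0$ so that

$$
\sum_{j=0}^J\Big(j\int_{\Sigma_j^+}m+2^{-j}r_j\int_{\Sigma_j}m\,dS\Big)\lesssim e. \tag{5}
$$

Call a cube $Q$ of level $j$ *heavy* if $\int_{3Q}m\ge r_j^{n-3/2}$, and *light* otherwise. Let $H_j$ be the union of the heavy cubes of level $j$. Then $H_j=\emptyset$ for $j\ge J$. Counting the heavy cubes gives

$$
|H_j|\lesssim e\,r_j^{3/2},\qquad \operatorname{Per}(H_j)\lesssim e\,r_j^{1/2}. \tag{6}
$$

*Step 2: the function $b$.* Let $\eta\ge0$ be a mollifier supported in the unit ball. Put $\eta_s=s^{-n}\eta(\cdot/s)$ and $f_j=\eta_{r_j}*f$. We have

$$
\eta_{r_j}-\eta_{r_{j+1}}=\nabla\cdot Y_j,\qquad Y_j(x)=\int_{r_j}^{r_{j+1}}\frac xs\,\eta_s(x)\,ds .
$$

Hence $|f_j-f_{j+1}|\lesssim|Y_j|*|g|+|\nabla Y_j|*|F|$. With

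$$
y_j(x)=\int_{r_j}^{r_{j+1}}s^{-n}1_{\{|x|\le s\}}\,ds,
$$

we have $|Y_j|+r_j|\nabla Y_j|\lesssim y_j$ and $\|\nabla Y_j\|_{L^1}\lesssim j+1$. Since $|F|\le r_j^{-3/4}+r_j^{3/4}m$, it follows that

$$
|f_j-f_{j+1}|\lesssim y_j*m+(j+1)r_j^{-3/4}. \tag{7}
$$

The kernel $y_j$ is supported in the ball of radius $r_{j+1}$ and satisfies $y_j\lesssim r_j^{1-n}$. Its integral over any hyperplane is $\lesssim j+1$.

Let $f^\circ=f-f_0$ and $b^\circ=\operatorname{sign}(f^\circ)(|f^\circ|-1)_+$. Then $|f^\circ-b^\circ|\le1$, and

$$
\|\nabla b^\circ\|_{L^1}\le\|f^\circ\|\,\|\nabla f^\circ\|\le2\|\nabla f\|^2\le2e.
$$

Define the finite sum

$$
b=b^\circ+\sum_{j\ge0}1_{H_{j+2}}(f_j-f_{j+1}).
$$

Outside $H_{j+2}$, (7) gives

$$
|f_j-f_{j+1}|\lesssim r_j^{1-n}r_{j+2}^{n-3/2}+(j+1)r_j^{-3/4},
$$

which is summable in $j$. As $f_j\to0$ uniformly, we conclude that $\|f-b\|_\infty\lesssim1$.

*Step 3: the derivative of $b$.* By (6) and (7), the jumps of the $j$-th term contribute at most

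$$
\int_{\partial H_{j+2}}|f_j-f_{j+1}|\,dS\lesssim(j+1)\int_{\Sigma_{j+2}^+}m+(j+1)r_j^{-3/4}r_{j+2}^{1/2}\,e .
$$

By (5), their sum is $\lesssim e$. Summation by parts shows that the absolutely continuous part of $D(b-b^\circ)$ is

$$
1_{H_2}\nabla f_0+\sum_{j\ge0}(1_{H_{j+3}}-1_{H_{j+2}})\nabla f_{j+1}.
$$

The first term has $L^1$ norm at most $|H_2|^{1/2}\|\nabla f\|\lesssim e$.

Let $G_j=H_{j+2}\triangle H_{j+3}$, which is a union of cubes of level $j+2$. Fix $i$ and write

$$
\partial_if_{j+1}=\eta_{r_{j+1}}*(\nabla\cdot F_i)+\eta_{r_{j+1}}*(g_i-\Pi_jg_i)+\eta_{r_{j+1}}*\Pi_jg_i .
$$

We bound the three terms in $L^1(G_j)$.

- The first is $\lesssim|G_j|^{1/2}r_{j+1}^{-1}\|F\|\lesssim r_{j+3}^{3/4}r_{j+1}^{-1}e$.
- The second is $\lesssim(r_j/r_{j+1})e$, because $g_i-\Pi_jg_i$ has mean zero on each cube of level $j$.
- The third is at most $\int_{G_j}|\Pi_jg_i|+\int_{\Sigma_{j+2}^+}m$. Indeed, the $r_{j+1}$-neighborhood of $\Sigma_{j+2}$ lies in $\Sigma_{j+2}^+$ and is, up to a null set, a union of cubes of level $j$.

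It remains to prove

$$
\sum_{j\ge0}\int_{G_j}|\Pi_jg_i|\lesssim e. \tag{8}
$$

*Step 4: cancellation in light cubes.* Let $j\ge1$. Divide each light cube $Q$ of level $j$ into columns of cubes of level $j-1$, running across $Q$ in the $i$-th direction. Let $W_j$ be the union, over all light $Q$, of the columns that contain a heavy cube of level $j-1$. Thus $W_j\supset H_{j-1}\setminus H_j$, and $W_j=\emptyset$ for $j>J$.

For $W=W_j\cap Q$, counting heavy subcubes gives $|W|\lesssim r_{j-1}^{1/2}r_j\int_{3Q}m$. Using that $Q$ is light, and then summing over $Q$, we obtain

$$
|W|\lesssim2^{-j}|Q|,\qquad |W_j|\lesssim r_{j-1}^{1/2}r_j\,e. \tag{9}
$$

We claim that

$$
\sum_{j\ge1}\|\Pi_j(1_{W_j}g_i)\|_{L^1}\lesssim e. \tag{10}
$$

Let $\theta(x_i)$ be the minimum of 1 and $(\tau_jr_j)^{-1}$ times the distance to the two faces of $Q$ normal to the $i$-th direction. Let $f_Q$ be the mean of $f$ on $Q$. Write

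$$
g_i=(1-\theta)g_i+\theta\big(\partial_i(f-f_Q)-\nabla\cdot F_i\big)
$$

and integrate by parts over $W$. This gives

$$
\Big|\int_Wg_i\Big|\le\int_{Q\cap\Sigma_j^+}m+\frac1{\tau_jr_j}\int_W\big(|f-f_Q|+|F|\big)+\int_{\partial'W}|F|\,dS .
$$

Here $\partial'W\subset\Sigma_{j-1}$ is the lateral boundary of $W$. Its area is $\lesssim|W|/r_{j-1}$.

To bound $\int_W|f-f_Q|$, put $\sigma=1_W\operatorname{sign}(f-f_Q)$. Bogovskii's operator on a cube maps mean-zero functions in $L^t$ boundedly into $W_0^{1,t}$ for every $1<t<\infty$, with scale-invariant gradient bounds. It yields a field $X$ vanishing on $\partial Q$ such that

$$
\nabla\cdot X=\sigma-\sigma_Q,\qquad \|\nabla X\|_{L^t}\lesssim|W|^{1/t}\quad(t=2,\ 2n).
$$

Morrey's inequality and (9) give $\|X\|_\infty\lesssim r_j\tau_j^2$. Therefore

$$
\int_W|f-f_Q|=-\int_QX\cdot\nabla f\lesssim r_j\tau_j^2\int_Qm+|W|^{1/2}\Big(\int_Qm\Big)^{1/2}.
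$$

Now sum over $Q$, using the Cauchy–Schwarz inequality, (9), and the bound $\int_{\Sigma_{j-1}}m\,dS\lesssim2^je/r_{j-1}$ from (5). The result is

$$
\|\Pi_j(1_{W_j}g_i)\|_{L^1}\lesssim\int_{\Sigma_j^+}m+\Big(\tau_j+\tau_j^{-1}r_j^{-1/4}+2^{j/2}r_j^{1/2}r_{j-1}^{-3/4}\Big)e .
$$

This is summable, which proves (10).

*Step 5: counting.* Put $\rho_0=\Pi_0g_i$ and $\rho_k=\Pi_k(1_{W_k}g_i)$ for $k\ge1$. Since $W_j$ is a union of cubes of level $j-1$,

$$
\Pi_jg_i=\rho_j+\Pi_j\big(1_{W_j^c}\Pi_{j-1}g_i\big).
$$

By induction,

$$
\Pi_jg_i=\sum_{k=0}^j\Pi_j\Big(\rho_k\prod_{k<l\le j}1_{W_l^c}\Big).
$$

Hence the left side of (8) is at most $\sum_k\int|\rho_k|\,\nu_k$, where

$$
\nu_k(x)=\#\{j\ge k:\ x\in G_j\ \text{ and }\ x\notin W_l\text{ for all }k<l\le j\}.
$$

Let $j^*$ be the largest index in this set. Since $W_l\supset H_{l-1}\setminus H_l$, the sequence $1_{H_l}(x)$ is nondecreasing for $k\le l\le j^*$. At most one index $j\le j^*-3$ is therefore counted, and so $\nu_k\le4$. Now (8) follows from (10) and $\|\rho_0\|_{L^1}\le e$. ∎

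We combine the lemma with Maz'ya's truncation method [14]. The key point is that each truncation of $p$ satisfies the hypothesis of Lemma 1 on all of $\mathbb R^n$, so the domain drops out.

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be a bounded open set and $p\in C_c^\infty(\Omega)$. There are sets $E_k$, $k\in\mathbb Z$, such that*

$$
\{|p|\ge2^{k+1}\}\subset E_k\subset\{|p|>2^k\},\qquad
\sum_k4^k\operatorname{Per}(E_k)\lesssim N(p)\|\nabla p\| .
$$

*Consequently, every $p\in H_0^1(\Omega)$ satisfies*

$$
\|p\|^2\lesssim R\,N(p)\|\nabla p\|,\qquad
\|p\|_{L^{2n/(n-1)}}^2\lesssim N(p)\|\nabla p\| .
$$

*Proof.* Assume $p\ne0$. Let $z\in H_0^1(\Omega)^n$ solve $\Delta z=\nabla p$. Then $\|\nabla z\|=N(p)>0$, and $z$ is smooth in $\Omega$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals 1 outside $(-2,2)$.

For $t=2^k$, let $f=\psi(p/t)$, extended by zero. Since $\partial_if=t^{-1}\psi'(p/t)\Delta z_i$, we have $\partial_if=g_i+\nabla\cdot F_i$ with

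$$
F_i=t^{-1}\psi'(p/t)\nabla z_i,\qquad g_i=-t^{-2}\psi''(p/t)\,\nabla p\cdot\nabla z_i .
$$

These functions are smooth and compactly supported in $\Omega$. Lemma 1 gives $b$ with $\|f-b\|_\infty\le1/4$ and

$$
4^k|Db|(\mathbb R^n)\lesssim\int_{\{2^k<|p|<2^{k+1}\}}\big(\delta^{-1}|\nabla z|^2+\delta|\nabla p|^2\big).
$$

By the coarea formula, some set $E_k=\{b>c\}$ with $1/4<c<3/4$ has perimeter at most $2|Db|(\mathbb R^n)$. After a change on a null set, it lies between $\{f=1\}$ and $\{f>0\}$. Summing over $k$ with $\delta=N(p)/\|\nabla p\|$ proves the first assertion.

We have $p^2\le16\sum_k4^k1_{E_k}$ and $E_k\Subset\Omega$. The two inequalities follow from $|E_k|\le R\operatorname{Per}(E_k)$ and from the isoperimetric inequality, respectively. They extend to $H_0^1(\Omega)$ by density. ∎

**Remark 1.** For $n=2$, the last estimate is Ladyzhenskaya's inequality $\|p\|_{L^4}^2\lesssim\|p\|\,\|\nabla p\|$ with $\|p\|$ replaced by $N(p)$.

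## 4 Relationship between preconditioning and the joint inf-sup constant

Let $D(q)=\|\nabla q\|$. The pressure Schur complement without storage is the quadratic form

$$
s(q)=\sup_{u\in\mathbb U}\frac{(\nabla\cdot u,q)^2}{a(u,u)}+\kappa^{-1}D(q)^2,
\qquad\text{and we set}\qquad
\beta_*=\sup_{q\neq0}\frac{\|q\|^2}{s(q)} . \tag{11}
$$

For the continuous problem, $q$ ranges over $H_0^1(\Omega)$. Keeping only one of the two terms in $s$ gives (1).

**Theorem 2.** *Under the assumptions of Section 2, the following hold.*

*(a) $\beta_*\lesssim R\sqrt{\kappa\beta_0}$.*

*(b) If $X$ is a bounded vector field in $\Omega$ with harmonic components and $\nabla\cdot X=1$, then $\beta_*\le\|X\|_\infty\sqrt{\kappa\beta_0}$.*

*(c) If $\Omega$ lies in a slab of width $2H$, then $\beta_*\le H\sqrt{\kappa\beta_0}$. If $n=2$, then*

$$
\beta_*\le\tfrac12\sqrt{|\Omega|/\pi}\,\sqrt{\kappa\beta_0}.
$$

*Proof.* By (4),

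$$
s(q)\ge\frac{N(q)^2}{\beta_0}+\frac{\|\nabla q\|^2}{\kappa}\ge\frac{2N(q)\|\nabla q\|}{\sqrt{\kappa\beta_0}} .
$$

Part (a) now follows from Theorem 1.

For (b), let $q\in C_c^\infty(\Omega)$ and use the Rellich-type multiplier $w=qX$. Then $(\nabla\cdot w,q)=\frac12\|q\|^2$. Since each $X_i$ is harmonic,

$$
\|\nabla w\|^2=\int|X|^2|\nabla q|^2+\sum_i\int\nabla(q^2X_i)\cdot\nabla X_i=\int|X|^2|\nabla q|^2 .
$$

Thus $\|q\|^2\le2\|X\|_\infty N(q)\|\nabla q\|$, and (b) follows by density.

For the slab $|x_n|<H$, take $X=(0,\dots,0,x_n)$. In the plane, take

$$
X(x)=\frac1{2\pi}\int_\Omega\frac{x-y}{|x-y|^2}\,dy .
$$

The Ahlfors–Beurling inequality [2] states that $\big|\int_\Omega(\zeta-z)^{-1}dA(\zeta)\big|\le\sqrt{\pi|\Omega|}$ for all $z\in\mathbb C$. This gives (c). ∎

To pass to condition numbers we use a standard algebraic fact. For SPD $P$ and symmetric $\mathcal S$, let $\operatorname{cond}(P\mathcal S)$ be the ratio of the largest to the smallest modulus of an eigenvalue. Replacing $P$ by a spectrally equivalent matrix changes this ratio by at most the ratio of the equivalence constants.

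**Lemma 2.** *Let $\mathcal S=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}$, where $A$ and $Z=C+BA^{-1}B^T$ are SPD and $C$ is symmetric positive semidefinite.*

*(a) If $c_1Z\le\widehat Z\le c_2Z$ with $0<c_1\le1\le c_2$, and $P=\operatorname{diag}(A,\widehat Z)^{-1}$, then*

$$
\lambda_{\max}(Z^{-1}\widehat Z)\le\operatorname{cond}(P\mathcal S)\le3c_2/c_1 .
$$

*(b) Let $M_p$ be SPD, $C=\xi M_p$, $\beta>0$ and $\xi\beta\le1$. Let $\beta_*<\infty$ be the least number with $M_p\le\beta_*BA^{-1}B^T$. For*

$$
P=\operatorname{diag}\big(A+\beta B^TM_p^{-1}B,\ \beta^{-1}M_p+C\big)^{-1},
$$

*we have $\operatorname{cond}(P\mathcal S)\le8(1+\beta_*/\beta)$. If $\xi=0$, then $\operatorname{cond}(P\mathcal S)=1+\beta_*/\beta$.*

*Proof.* (a) For $\widehat Z=Z$, a singular value decomposition reduces the scaled matrix to scalars $\pm1$ and blocks $\begin{pmatrix}1&\sigma\\\sigma&\sigma^2-1\end{pmatrix}$ with $0\le\sigma\le1$. The condition number is then at most $(3+\sqrt5)/2$, which gives the upper bound. For the lower bound, note that $P^{1/2}\mathcal SP^{1/2}$ has an identity block, and that its inverse has the block $-\widehat Z^{1/2}Z^{-1}\widehat Z^{1/2}$.

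(b) Replace the last block of $P^{-1}$ by $\beta^{-1}M_p$, which costs at most a factor 2. The scaled matrix reduces to scalars 1 and blocks

$$
\begin{pmatrix}(1+\sigma^2)^{-1}&\sigma(1+\sigma^2)^{-1/2}\\ \sigma(1+\sigma^2)^{-1/2}&-\xi\beta\end{pmatrix},\qquad \min\sigma^2=\beta/\beta_* .
$$

Each block has norm at most 2 and determinant of modulus at least $\sigma^2/(1+\sigma^2)$. For $\xi=0$, its eigenvalues are $1$ and $-\sigma^2/(1+\sigma^2)$. ∎

## 5 A two-field formulation

From now until Section 7, $\Omega$ is a Lipschitz polyhedron with a conforming shape-regular simplicial mesh. The largest and smallest element diameters are $h$ and $h_{\min}$. Let $\mathbb U_h\subset\mathbb U$ be any finite element space containing the continuous piecewise linear fields that vanish on $\partial\Omega$. No Stokes stability is assumed.

We define $s$ and $\beta_*$ by (11) with the discrete spaces. We define $N_h$ as $N$, with the supremum restricted to $\mathbb U_h\cap H_0^1(\Omega)^n$. By (4),

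$$
\beta_0\,s(q)\ge N_h(q)^2+\ell^2D(q)^2 . \tag{12}
$$

For $w\in H_0^1(\Omega)^n$, let $w_h$ be its Scott–Zhang interpolant [16]. Summing over elements $K$ and faces $F$, we have

$$
\|\nabla w_h\|^2+\sum_Kh_K^{-2}\|w-w_h\|_K^2+\sum_Fh_F^{-1}\|w-w_h\|_F^2\lesssim\|\nabla w\|^2 . \tag{13}
$$

**Theorem 3.** *For any finite element pressure space $\mathbb Q_h\subset H_0^1(\Omega)$,*

$$
\beta_*\lesssim R\big(\sqrt{\kappa\beta_0}+\kappa h\big).
$$

*If $\mathbb Q_h$ is piecewise linear and $\mathbb U_h$ contains the element bubbles, as for the MINI element, then $\beta_*\lesssim\beta_0R/(\ell+h_{\min})$.*

*Proof.* Following Verfürth [17], write

$$
(\nabla\cdot w,q)=(\nabla\cdot w_h,q)-(w-w_h,\nabla q).
$$

By (13),

$$
N(q)\lesssim N_h(q)+\Big(\sum_Kh_K^2\|\nabla q\|_K^2\Big)^{1/2}\le N_h(q)+hD(q).
$$

Theorem 1 and (12) now give

$$
\|q\|^2\lesssim R\big(N_h(q)D(q)+hD(q)^2\big)\lesssim R\big(\sqrt{\kappa\beta_0}+\kappa h\big)s(q). \tag{14}
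$$

In the second case, let $b_K$ be the bubble on $K$. Testing with $-\sum_Kh_K^2b_K\nabla q|_K$ shows that $\sum_Kh_K^2\|\nabla q\|_K^2\lesssim N_h(q)^2$. Hence $N(q)+h_{\min}D(q)\lesssim N_h(q)$, and

$$
(\ell+h_{\min})\|q\|^2\lesssim R(\ell+h_{\min})N_h(q)D(q)\lesssim R\beta_0\,s(q).\qquad∎
$$

**Matrix form.** Let $A_u$, $B_u$, $M_p$ and $L_p$ be the matrices of $a$, $(\nabla\cdot u,q)$, $(p,q)$ and $\kappa^{-1}D(q)^2$. Put $C_p=\xi M_p$. The system and the preconditioner of [1, 7], with the weight $\beta_0$, are

$$
S^{II}=\begin{pmatrix}A_u&B_u^T\\B_u&-L_p-C_p\end{pmatrix},\qquad
P^{II}=\operatorname{diag}\big(A_u,\ \beta_0^{-1}M_p+L_p+C_p\big)^{-1}.
$$

**Corollary 1.** *For every $\xi\ge0$,*

$$
\operatorname{cond}(P^{II}S^{II})\lesssim1+\frac{\beta_*}{\beta_0}\lesssim1+\frac R\ell\Big(1+\frac h\ell\Big).
$$

*For the MINI element, the last bound can be replaced by $1+R/(\ell+h_{\min})$. If $\xi=0$, the first inequality is an equivalence.*

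*Proof.* Let $Z=B_uA_u^{-1}B_u^T+L_p+C_p$ and $\widehat Z=\beta_0^{-1}M_p+L_p+C_p$. By (4) and the definition of $\beta_*$,

$$
n^{-1}Z\le\widehat Z\le(1+\beta_*/\beta_0)Z .
$$

If $\xi=0$, then also $\lambda_{\max}(Z^{-1}\widehat Z)\ge\beta_*/\beta_0$. Apply Lemma 2(a) and Theorem 3. ∎

## 6 A three-field formulation

### 6.1 The joint inf-sup condition

Let $\mathbb V_h$ be the lowest-order Raviart–Thomas space, and let $\mathbb Q_h$ consist of the piecewise constants. In (11) and (12) we now use

$$
D(q)=\sup_{v\in\mathbb V_h}\frac{(\nabla\cdot v,q)}{\|v\|}.
$$

This covers continuous displacements of any degree, including the unstable linear ones.

**Theorem 4.** *For the spaces $\mathbb U_h\times\mathbb V_h\times\mathbb Q_h$,*

$$
\beta_*\lesssim R\big(\sqrt{\kappa\beta_0}+\kappa h\big).
$$

*Proof.* Let $|q|_J^2=\sum_Fh_F^{-1}\|[q]\|_F^2$, where the sum includes the boundary faces. The flux with normal components $h_F^{-1}[q]$ shows that $|q|_J\lesssim D(q)$. The reverse inequality follows from the discrete trace inequality.

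Averaging at the vertices [11] gives a continuous piecewise linear $q^c\in H_0^1(\Omega)$ with

$$
h^{-1}\|q-q^c\|+\|\nabla q^c\|\lesssim|q|_J .
$$

By (13),

$$
(\nabla\cdot(w-w_h),q)=\sum_F\int_F[q]\,(w-w_h)\cdot n_F\lesssim h\,|q|_J\|\nabla w\| .
$$

Thus $N(q^c)\le N(q)+\|q-q^c\|\lesssim N_h(q)+hD(q)$. Applying Theorem 1 to $q^c$ yields

$$
\|q\|^2\lesssim R\big(N_h(q)+hD(q)\big)D(q)+h^2D(q)^2 .
$$

The largest element contains a ball of radius comparable to $h$, so $h\lesssim R$. We conclude as in (14). ∎

**Remark 2.** The term $\kappa h$ cannot be omitted. If the whole boundary is clamped, the choice $q=1$ gives $\beta_*\gtrsim\kappa h_{\min}|\Omega|/|\partial\Omega|$.

### 6.2 The augmented Lagrangian preconditioner

Let $A_v$ and $B_v$ be the matrices of $\kappa(v,\psi)$ and $(\nabla\cdot v,q)$. Put $A=\operatorname{diag}(A_u,A_v)$ and $B=(B_u\ \ B_v)$. The system and the first preconditioner of [7] are

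$$
S^{III}=\begin{pmatrix}A&B^T\\B&-C_p\end{pmatrix},\qquad
P_1^{III}=\operatorname{diag}\big(A+\beta B^TM_p^{-1}B,\ \beta^{-1}M_p+C_p\big)^{-1}.
$$

The matrix of $s$ is $BA^{-1}B^T$, so Lemma 2(b) and Theorem 4 give the following.

**Corollary 2.** *If $\beta\ge R(\sqrt{\kappa\beta_0}+\kappa h)$ and $\xi\beta\le1$, then $\operatorname{cond}(P_1^{III}S^{III})\lesssim1$.*

For $\xi=0$ the condition number is exactly $1+\beta_*/\beta$. Thus $\beta_*$ is, up to a constant, the smallest parameter that gives a uniform preconditioner.

### 6.3 Block diagonal preconditioners

With $L_p=B_vA_v^{-1}B_v^T$, the other two preconditioners of [7], with the weight $\beta_0$, are

$$
\begin{aligned}
P_2^{III}&=\operatorname{diag}\big(A_u,\ A_v+\beta_0B_v^TM_p^{-1}B_v,\ \beta_0^{-1}M_p+C_p\big)^{-1},\\
P_3^{III}&=\operatorname{diag}\big(A_u,\ A_v,\ \beta_0^{-1}M_p+L_p+C_p\big)^{-1}.
\end{aligned}
$$

**Corollary 3.** *Let $i=3$, or let $i=2$ and $\xi\beta_0\le1$. Then*

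$$
\operatorname{cond}(P_i^{III}S^{III})\lesssim1+\frac{\beta_*}{\beta_0}\lesssim1+\frac R\ell\Big(1+\frac h\ell\Big).
$$

*If $\xi=0$, the first inequality is an equivalence.*

*Proof.* For $P_3^{III}$, repeat the proof of Corollary 1. By the last inequality in (4), $P_2^{III}$ is spectrally equivalent to $P_1^{III}$ with $\beta=\beta_0$, so Lemma 2(b) applies. The second inequality is Theorem 4. ∎

**Remark 3.** One cannot remove the Stokes constant by using the weight $\kappa$ in $P_2^{III}$, although [7] states a corollary to that effect. On a fixed mesh with $\xi=0$ and $B_u\ne0$, the scaled block $B_u$ then grows like $\sqrt\kappa$. Divergence-free fluxes keep the eigenvalue 1, so the condition number is unbounded as $\kappa\to\infty$.

## 7 Examples

The examples concern the continuous problem.

### 7.1 Convex domains

**Proposition 1.** *If $\Omega$ is convex and the whole boundary is clamped, then*

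$$
\beta_*\ge\Big(\frac{|\Omega|}{|\partial\Omega|}-2\ell\Big)\sqrt{\kappa\beta_0}.
$$

*In particular, $\beta_*\approx R\sqrt{\kappa\beta_0}$ for $\ell\le R/(4n)$. The planar bound in Theorem 2(c) is asymptotically exact for a disk as $\ell\to0$.*

*Proof.* Let $d$ be the distance to $\partial\Omega$, and put $\omega=\exp(-d/\ell)$ and $q=1-\omega$. For $u\in H_0^1(\Omega)^n$ we have $(\nabla\cdot u,q)=-(\nabla\cdot u,\omega)$. By (4), each of the two terms in $s(q)$ is at most $\|\omega\|^2/\beta_0$.

By convexity, the level sets of $d$ have area at most $|\partial\Omega|$. Therefore

$$
s(q)\le\frac{\ell|\partial\Omega|}{\beta_0}=\frac{|\partial\Omega|}{\sqrt{\kappa\beta_0}},\qquad
\|q\|^2\ge|\Omega|-2\ell|\partial\Omega| .
$$

This proves the inequality.

Let $r$ be the inradius, so that $|\Omega|/|\partial\Omega|\ge r/n$. Since $d$ is concave, the field $(d-r)\nabla d$ has divergence at least 1. Its length is at most $r$, and hence $R\le r$. The remaining assertions follow from Theorem 2. ∎

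### 7.2 A long layer

The loss in Proposition 1 comes from a nearly constant pressure, and the constant mode can be handled by a rank-one correction [12]. In general, many modes are involved.

Let $\Omega=(0,L)\times(-1,1)$, with $L$ a positive integer. Clamp the long sides and leave the short sides traction-free. Take $\lambda=\mu$ and $\ell\le1$.

For $\varphi\in H_0^1(0,L)$, regarded as a function on $\Omega$, we have $(\nabla\cdot u,\varphi)=-(u_1,\varphi')$. Korn's inequality on each $1\times2$ rectangle gives $\beta_0\|u\|^2\lesssim a(u,u)$. Hence

$$
\beta_0\sup_u\frac{(\nabla\cdot u,\varphi)^2}{a(u,u)}\lesssim\|\varphi'\|^2 . \tag{15}
$$

Thus $\gamma\lesssim1/L$, while $\Lambda\approx1$. Estimate (1) gives no better bound for $\beta_*/\beta_0$ than $\min\{L^2,\ell^{-2}\}$. Theorem 2(c) gives $\beta_*/\beta_0\le\ell^{-1}$ for every $L$.

To see that this order is attained, put

$$
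q=\varphi(x_1)\big(1-\exp(-(1-|x_2|)/\ell)\big).
$$

Then $\|q\|\approx\|\varphi\|$. By (4) and (15),

$$
\beta_0\,s(q)\lesssim\|\varphi'\|^2+\ell\|\varphi\|^2 .
$$

If $\varphi$ is a combination of the first $\lfloor L\sqrt\ell\rfloor$ sine modes, this gives $\beta_0s(q)\lesssim\ell\|q\|^2$. So $\beta_*/\beta_0\approx\ell^{-1}$ for $L\ge\ell^{-1/2}$. The number of Schur complement eigenvalues of order $\ell/\beta_0$ grows at least linearly with $L$.

### 7.3 A sealed layer

Suppose that the long sides of the same layer are impermeable instead of drained. Then $q=\sin(\pi x_1/L)$ is admissible, and (15) gives $\beta_*\gtrsim\beta_0L^2$. Since $R\le1$, estimate (2) fails as $L\to\infty$. The drainage assumption therefore cannot simply be dropped.

## 8 Concluding remarks

On a drained domain, displacement and flux control the pressure better together than separately. Their joint inf-sup constant is bounded below in terms of the Cheeger constant alone. For zero storage and meshes of size $O(\ell)$, this gives condition numbers $O(1+R/\ell)$ for the block diagonal preconditioners above, uniformly in the shape of the domain. It also shows that the augmented Lagrangian parameter $R\sqrt{\kappa\beta_0}$ suffices.

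The results assume constant coefficients and exact or spectrally equivalent block solves. We have not studied the cost of those solves. By Section 7.3, an extension to partly sealed boundaries will require a geometric condition on the sealed part.
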